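\documentclass[11pt,a4paper]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}

\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}

\title{Short Proofs for MEV Sharing with Dynamic Extraction Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Braga et al.\ proposed a feedback rule that divides Maximal Extractable Value (MEV) between users and block producers. Their chaos theorem asserts that, for every update intensity, some tolerance distributions make the rule Li-Yorke chaotic. We give a short proof of this theorem at full strength: we write down a cycle of length three and solve for the distributions. The proof works for every target ratio and yields a market that never collapses. We also derive their convergence threshold from a single identity, by recognising the rule as a weighted version of Heron's square-root iteration. Below the threshold, every interior orbit that avoids the rate $1$ converges to the target. The original statement also covers orbits that reach $1$, as well as the threshold itself, and we show that it fails in both cases. Brief proofs of their liveness bound and of their long-run deviation bound, both for suitably bounded intensities, complete the account.
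\end{abstract}

\section{Introduction}

The producer of a block can profit from choosing and ordering the transactions in it. This profit, the \emph{Maximal Extractable Value} (MEV), largely comes from users, so a protocol that wants to retain both groups has to divide it. Braga, Chionas, Krysta, Leonardos, Piliouras and Ventre \cite{Braga24} let the protocol set the producers' share $\la$ and revise it in each period, much as EIP-1559 revises Ethereum's base fee. The revisions have an intensity $\eta$ and aim at the share $\la^*$ at which the two groups participate in a target ratio $w$.

The central finding of \cite{Braga24} is a contrast. In a given market, small intensities lead to convergence (their Theorem~2). However, no intensity is small enough for all markets: for each $\eta>0$, some market is chaotic (their Theorem~4). We take the chaos theorem as the main theorem. We also treat the convergence theorem and the two supporting results, on liveness and on performance (their Theorems~1 and~5).

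\paragraph*{Our Approach: choosing the orbit before the market}
The existing argument for chaos fixes a family of distributions, computes iterates of the resulting piecewise map, and takes a limit in which the distributions concentrate at a point. We work in the opposite direction. Each step of the rule depends linearly on a single value of the function that measures the imbalance in participation. A three-cycle therefore prescribes just three values of this function. If the cycle is short and centred at $1/2$, these values are small and decreasing, which is all that the model demands.

\paragraph*{Our Results}
Throughout, the market is stationary and the tolerance distributions are strictly increasing and differentiable, as in \cite{Braga24}.
\begin{enumerate}
\item \emph{Chaos.} For all $\eta,w>0$, there are distributions for which the rule is Li-Yorke chaotic and no interior orbit reaches $0$ or $1$ (Theorem~\ref{thm:chaos}). The proof also closes a gap in the original argument (Section~\ref{sec:discussion}).
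\item \emph{Convergence.} Let $\eta^*$ be the threshold of \cite{Braga24}. If $\eta<\eta^*$, every interior orbit that does not reach $1$ converges to $\la^*$. If $\eta=\eta^*$, such an orbit converges to $\la^*$ or to a two-cycle (Theorem~\ref{thm:convergence}). This is less than \cite{Braga24} claims, and necessarily so, because both exceptions occur (Proposition~\ref{prop:examples}).
\item \emph{Liveness and performance.} Under the bounds on $\eta$ assumed in \cite{Braga24}, interior orbits stay interior (Theorem~\ref{thm:liveness}) and satisfy the deviation bound after finitely many steps (Theorem~\ref{thm:performance}).
\end{enumerate}

\paragraph*{Technical overview and earlier work}
Beyond elementary calculus, we use only the theorem of Li and Yorke \cite{Li75}, which is also the last step of the original argument. We use no lemma of \cite{Braga24}.

The closest earlier proofs are those of \cite{Braga24} and of Leonardos et al.\ \cite{Leonardos21} for EIP-1559. Both use a logarithmic potential for convergence and narrow uniform distributions for chaos. Our ingredients have precedents elsewhere. Inserting a small three-cycle near a fixed point is the classical way to show that chaotic interval maps are dense \cite{Kloeden76,Butler78}. Bielawski, Cholewa and Falniowski \cite{Bielawski24} choose a chaotic map and then solve for a revision protocol that generates it at a suitable time step. Our contribution is to observe that a small three-cycle is compatible with the monotonicity that distribution functions impose, at any prescribed intensity. For convergence, we adapt the classical error identity for Heron's iteration. The underlying comparison with the involution $\la\mapsto(\la^*)^2/\la$ is an instance of Cull's enveloping method \cite{Cull05}. The liveness and performance proofs streamline those of \cite{Braga24,Leonardos21} and involve no new idea.

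\paragraph*{Outline}
Section~\ref{sec:model} recalls the model. Section~\ref{sec:evolution} proves liveness, convergence and chaos, and Section~\ref{sec:performance} bounds the deviations. Section~\ref{sec:robustness} examines the hypotheses and perturbs the distributions. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} compare the proofs and conclude. The proof of the main theorem can be read directly after Section~\ref{sec:model}.

\section{Model}\label{sec:model}

At the extraction rate $\la\in[0,1]$, a fraction $1-F(\la)$ of the users and a fraction $G(\la)$ of the block producers take part in the market. We call the \emph{tolerance distributions} $F,G$ \emph{admissible} if they are continuous and strictly increasing on $[0,1]$, differentiable on $(0,1)$, equal to $0$ at $0$, and equal to $1$ at $1$. We assume this unless stated otherwise, and write $f=F'$ and $g=G'$. For a target ratio $w>0$ and an intensity $\eta>0$, the \emph{target function} and the \emph{update function} are
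\begin{equation}\label{eq:update}
\Delta(\la)=1-F(\la)-wG(\la),\qquad h(\la)=\la+\eta\la(1-\la)\Delta(\la).
\end{equation}
As in \cite{Braga24}, values outside $[0,1]$ are projected back, so the dynamics are
\begin{equation}\label{eq:mev}
\la_{t+1}=H(\la_t),\qquad H(\la)=\min\{1,\max\{0,h(\la)\}\}.\tag{$\la$-MEV}
\end{equation}
The rates $0$ and $1$ are fixed points at which one side of the market has left. Whether an update reaches them can be read from the factorisations
\begin{equation}\label{eq:factor}
h(\la)=\la\bigl(1+\eta(1-\la)\Delta(\la)\bigr),\qquad
1-h(\la)=(1-\la)\bigl(1-\eta\la\Delta(\la)\bigr).
\end{equation}
Namely, for $\la\in(0,1)$,
\begin{equation}\label{eq:live}
0<h(\la)<1\quad\Longleftrightarrow\quad
\la\Delta(\la)<1/\eta\ \text{ and }\ {-(1-\la)\Delta(\la)}<1/\eta.
\end{equation}

\section{Evolution of the Extraction Rates}\label{sec:evolution}

We begin by recording which target functions can occur.

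\begin{property}[Target functions]\label{pro:target}
Fix $w>0$. A function $\Delta$ is the target function of an admissible pair if and only if it is continuous on $[0,1]$, differentiable on $(0,1)$, and strictly decreasing from $\Delta(0)=1$ to $\Delta(1)=-w$. In particular, it has a unique zero $\la^*\in(0,1)$.
\end{property}

\begin{proof}
Necessity is clear from \eqref{eq:update}. For sufficiency, take $F=G=(1-\Delta)/(1+w)$.
\end{proof}

\begin{theorem}[Market liveness]\label{thm:liveness}
If $\eta\le\min\bigl\{\frac1{\la^*},\frac1{w(1-\la^*)}\bigr\}$ and $\la_0\in(0,1)$, then $\la_t\in(0,1)$ for all $t$.
\end{theorem}

\begin{proof}
The function $\Delta$ takes values in $[-w,1]$ and has the sign of $\la^*-\la$. Hence $\la\Delta(\la)<\la^*$ and $-(1-\la)\Delta(\la)<w(1-\la^*)$ on $(0,1)$. Now apply \eqref{eq:live}.
\end{proof}

\subsection{Convergence}

For $\la\in(0,1)\setminus\{\la^*\}$, let $K(\la)=\Delta(\la)/(\la^*-\la)>0$. The threshold of \cite{Braga24} is\footnote{Property~1 of \cite{Braga24} defines $K$ with the opposite sign, which would make the threshold negative. We use the sign from the proof of their Theorem~2.}
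\[
\eta^*=\inf_{\la\in(0,1)\setminus\{\la^*\}}\frac{\la^*+\la}{\la^2(1-\la)K(\la)}.
\]
Since $\Delta$ is bounded and is differentiable at $\la^*$, the function $K$ is bounded. Thus $\eta^*\ge4/\sup K>0$.

\begin{theorem}[Convergence]\label{thm:convergence}
Let $0<\eta\le\eta^*$ and $\la_0\in(0,1)$, and suppose that the orbit never reaches $1$. If $\eta<\eta^*$, then $\la_t\to\la^*$. If $\eta=\eta^*$, then either $\la_t\to\la^*$ or the limit points of the orbit form a two-cycle $\{x,(\la^*)^2/x\}$.
\end{theorem}

\begin{proof}
For $\la\in(0,1)\setminus\{\la^*\}$, the update is a weighted Heron step:
\begin{equation}\label{eq:heron}
h(\la)=(1-\theta)\la+\theta\,\frac{(\la^*)^2}{\la},\qquad
\theta=\theta(\la)=\frac{\eta\la^2(1-\la)K(\la)}{\la^*+\la}\in\Bigl(0,\frac{\eta}{\eta^*}\Bigr].
\end{equation}
In particular $h(\la)>0$, so the orbit stays in $(0,1)$ and is never projected. By \eqref{eq:heron}, we have $\la\,(h(\la)\pm\la^*)=(\la\pm\la^*)\bigl((1-\theta)\la\pm\theta\la^*\bigr)$. Dividing one version by the other gives
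\begin{equation}\label{eq:error}
u(h(\la))=\rho(\la)\,u(\la),\qquad\text{where}\quad
u(\la)=\frac{\la-\la^*}{\la+\la^*},\quad
\rho(\la)=\frac{(1-\theta)\la-\theta\la^*}{(1-\theta)\la+\theta\la^*}.
\end{equation}
Here $|\rho|\le1$, with equality only where $\theta=1$. So $|u(\la_t)|$ is nonincreasing and has a limit $\ell<1$. If $\ell=0$, then $\la_t\to\la^*$.

Suppose $\ell>0$, and let $x$ be a limit point of the orbit. Then $|u(x)|=\ell$, so $x\ne0,\la^*$. Also $x\neq1$: as $u$ is increasing, any term $\la_s\in(\la^*,1)$ is an upper bound for all later terms. Since $|\rho(\la_t)|\to\ell/\ell=1$, continuity gives $\theta(x)=1$. This forces $\eta=\eta^*$ and $h(x)=(\la^*)^2/x$. The same applies to the limit point $h(x)$, so $h$ exchanges $x$ and $(\la^*)^2/x$. These are the only two solutions of $|u|=\ell$.
\end{proof}

The hypothesis that the orbit avoids $1$ is automatic if $\eta\le1/(\la^*)^2$, and in particular throughout the range of Theorem~\ref{thm:liveness}. Indeed, for $\la\in(0,1)$ and $\eta\le\eta^*$, the inequality $h(\la)\ge1$ requires $\la\le(\la^*)^2$ by \eqref{eq:heron} and $\eta\la>1$ by \eqref{eq:factor}. Thus \emph{every} interior orbit converges when $\eta<\min\{\eta^*,1/(\la^*)^2\}$.

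\subsection{Chaos}

We first recall the definition and the classical criterion.

\begin{definition}[Li-Yorke chaos \cite{Li75}]\label{def:chaos}
A continuous map $H:[0,1]\to[0,1]$ is \emph{Li-Yorke chaotic} if it has points of every least period $k\ge1$, and there is an uncountable set $S$ of non-periodic points such that
\[
\liminf_{t\to\infty}|H^t(x)-H^t(y)|=0<\limsup_{t\to\infty}|H^t(x)-H^t(y)|
\]
for all distinct $x,y\in S$, and $\limsup_{t\to\infty}|H^t(x)-H^t(y)|>0$ for all $x\in S$ and all periodic $y$.\footnote{The word ``periodic'' is missing from the last condition in \cite{Braga24}. Without it, the condition fails for $y=x$.}
\end{definition}

\begin{theorem}[Li and Yorke {\cite[Theorem~1]{Li75}}]\label{thm:ly}
If $H:[0,1]\to[0,1]$ is continuous and $H^3(a)\le a<H(a)<H^2(a)$ for some $a$, then $H$ is Li-Yorke chaotic.
\end{theorem}

We can now prove the main theorem.

\begin{theorem}[Chaos at every intensity]\label{thm:chaos}
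For all $\eta>0$ and $w>0$, there are admissible, continuously differentiable distributions $F=G$ for which the dynamics \eqref{eq:mev} are Li-Yorke chaotic. They can be chosen so that $h$ maps $(0,1)$ into itself.
\end{theorem}

\begin{proof}
Let $d=\eps/\bigl(\eta(\frac14-\eps^2)\bigr)$, where $\eps\in(0,\frac14)$ is so small that $3d<\min\{1,w\}$. The second row of the table
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|ccccccc}
\la&0&\eps&\frac12-\eps&\frac12&\frac12+\eps&1-\eps&1\\\hline
\Delta(\la)&1&2d&d&(1-4\eps^2)d&-2d&-3d&-w
\end{array}
\]
is strictly decreasing. Let $\Delta$ be any strictly decreasing $C^1$ function with these values. For instance, join consecutive points by rescaled copies of $3s^2-2s^3$, $0\le s\le1$. Then $\Delta$ is the target function of the admissible pair $F=G=(1-\Delta)/(1+w)$. At the three middle points, the step $\eta\la(1-\la)\Delta(\la)$ equals $\eps$, $\eps$ and $-2\eps$, respectively. Hence
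\[
\tfrac12-\eps\ \longmapsto\ \tfrac12\ \longmapsto\ \tfrac12+\eps\ \longmapsto\ \tfrac12-\eps,
\]
and Theorem~\ref{thm:ly} gives chaos.

For the last assertion, the columns at $\eps$ and $1-\eps$ show that $\la\Delta(\la)\le\max\{\eps,2d\}$ and $-(1-\la)\Delta(\la)\le\max\{w\eps,3d\}$ on $(0,1)$. Both bounds are below $1/\eta$ when $\eps$ is small, so \eqref{eq:live} applies.
\end{proof}

For example, if $\eta=w=1$, then $\eps=1/20$ gives $d=20/99$ and the cycle $0.45\mapsto0.5\mapsto0.55\mapsto0.45$. The first paragraph of the proof already establishes Theorem~4 of \cite{Braga24}, and for that purpose the columns at $\eps$ and $1-\eps$ can be deleted. The second paragraph adds that the market stays live, so the result does not depend on the projection in \eqref{eq:mev}.

\section{Performance}\label{sec:performance}

Even when an orbit does not converge, it can overshoot $\la^*$ by at most one step. This limits the long-run imbalance in participation.

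\begin{theorem}[Bounded deviations]\label{thm:performance}
Suppose that $p=\la^*-w\eta/4>0$ and $q=\la^*+\eta/4<1$. Every orbit with $\la_0\in(0,1)$ enters $[p,q]$ after finitely many steps and stays there. From then on,
\[
|\Delta(\la_t)|\le\frac{\eta\max\{1,w\}}4\,\sup_{\la\in(p,q)}\bigl(f(\la)+wg(\la)\bigr).
\]
\end{theorem}

\begin{proof}
Since $\la(1-\la)\le1/4$, we have $\la\le h(\la)\le q$ for $\la\le\la^*$, and $p\le h(\la)\le\la$ for $\la\ge\la^*$. So $[p,q]$ is invariant and no orbit jumps over it. An orbit that never entered it would be monotone and would converge to a fixed point in $[\la_0,p]$ or $[q,\la_0]$, where there is none. The bound is the mean value theorem applied between $\la_t$ and $\la^*$.
\end{proof}

This implies the bound in Theorem~5 of \cite{Braga24}, which concerns Beta distributions and has $1+w$ in place of $\max\{1,w\}$. The proof given there also applies only once $\la_t\in[p,q]$. The initial steps must be excluded: for fixed Beta distributions the bound tends to $0$ with $\eta$, whereas $\Delta(\la_0)$ does not depend on $\eta$.

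\section{Robustness of the Results}\label{sec:robustness}

The two statements in this section are not needed for the preceding proofs. They are proved in Appendix~\ref{app:proofs}.

\subsection{The hypotheses for convergence}

Theorem~2 of \cite{Braga24} asserts convergence for all $\eta\le\eta^*$ and all $\la_0\in(0,1)$. The next proposition shows that neither qualification in our Theorem~\ref{thm:convergence} can be dropped.

\begin{proposition}[Both exceptions occur]\label{prop:examples}
There is an admissible instance with $\eta<\eta^*$ in which an interior orbit reaches $1$. There is also an admissible instance with $\eta=\eta^*$, strictly within the range of Theorem~\ref{thm:liveness}, that has a two-cycle.
\end{proposition}

\subsection{Perturbing the distributions}

The cycle of Theorem~\ref{thm:chaos} need not be placed at $1/2$. Moving the construction to the equilibrium of a given market yields an analogue, within this model, of the density results in \cite{Kloeden76,Butler78}.

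\begin{proposition}[Chaos near every market]\label{prop:dense}
Fix $\eta,w>0$, and equip the admissible pairs $(F,G)$ with the uniform distance between distribution functions. The pairs for which the dynamics \eqref{eq:mev} are Li-Yorke chaotic contain an open dense set.
\end{proposition}

This is consistent with Theorem~\ref{thm:convergence}, because $\eta^*$ depends on the slopes of $\Delta$, which the uniform distance does not control. We make no claim about the amplitude of the chaotic motion or the measure of the set $S$.

\section{Discussion}\label{sec:discussion}

\paragraph*{Comparison with the earlier proof of chaos}
The proof in \cite{Braga24} takes $F=G$ uniform on $[a,b]$. It writes $h$ in three pieces, finds a preimage $\la_0<a$ of $\la_1=a$, computes $\la_2=h(a)$ and $\la_3=h(\la_2)$, and lets $b\downarrow a$ to obtain $\la_3\le\la_0$. Our proof needs no preimage, no composition of $h$ with itself and no estimate of an iterate. Its entire computation consists of three evaluations of the step.

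The limit $b\downarrow a$ also leaves a gap. It is taken in the affine formula for $\Delta(\la_2)$, which is valid only while $\la_2\le b$. Since $\la_2>a$ does not depend on $b$, the true value is eventually $-w$ and does not tend to $-\infty$. In fact, for $w=1$ and $\eta=1/2$, these points never satisfy the required inequality. Put $v_i=\la_i(1-\la_i)>0$. As $\Delta(\la_0)=\Delta(\la_1)=1$, multiplying the two identities in \eqref{eq:factor} gives $v_{i+1}\le\frac32v_i$ for $i=0,1$. Therefore, for all $0<a<b<1$,
\[
\la_3-\la_0\ge\tfrac12(v_0+v_1-v_2)\ge\tfrac12\bigl(\tfrac49+\tfrac23-1\bigr)v_2>0.
\]
This objection concerns the choice of points. It does not exclude chaos for uniform distributions.

\paragraph*{Comparison with the earlier proof of convergence}
The proofs in \cite{Braga24,Leonardos21} study the potential $\Phi(\la)=(\ln\la-\ln\la^*)^2$. They factor its increment and determine the signs of the factors separately on each side of $\la^*$. Since $|u|=\tanh(\sqrt\Phi/2)$, our measure of error has the same level sets. The saving comes from the exact identity \eqref{eq:error}, which replaces the logarithms, the appeal to directional stability and the two cases. It also explains the threshold: $\eta^*$ is the largest intensity for which every update is a convex combination of $\la$ and $(\la^*)^2/\la$.

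\section{Conclusion}\label{sec:conclusion}

Both sides of the contrast in \cite{Braga24} have short explanations. Chaos is possible at every intensity because a small three-cycle asks only for three small, decreasing values of the target function. Below the threshold, interior orbits that avoid the rate $1$ converge because each update is a weighted Heron step. The chaotic distributions here are built for the purpose. Deciding chaos within a prescribed family, such as the Beta distributions, is a separate question that we have not addressed.

\appendix
\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
For the first instance, let $F=G$ be uniform on $[0,1]$, with $w=1/4$ and $\eta=5$. Then $\Delta(\la)=1-5\la/4$, $\la^*=4/5$ and $K=5/4$, so
\[
\eta^*=\frac45\inf_{\la}\frac{1+\la^*/\la}{\la(1-\la)}\ge\frac45\cdot\frac95\cdot4=\frac{144}{25}>5.
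\]
Nevertheless, $h(2/5)=\frac25+5\cdot\frac25\cdot\frac35\cdot\frac12=1$.

For the second instance, let $w=\eta=1$ and
\[
E(\la)=\frac{1/4-\la^2}{\la^2(1-\la)},\qquad 0<\la<1.
\]
On $(0,1/2]$, the function $E$ is the product of the nonnegative, strictly decreasing functions $(1/2-\la)/(1-\la)$ and $(1/2+\la)/\la^2$. On $[1/2,1)$, the function $-E$ is the product of the nonnegative, strictly increasing functions $1-1/(4\la^2)$ and $1/(1-\la)$. So $E$ decreases strictly from $+\infty$ to $-\infty$.

Let $\psi$ be the odd function with $\psi(s)=s$ for $0\le s\le1/2$ and $\psi(s)=1-\frac12e^{1-2s}$ for $s\ge1/2$. It is $C^1$ and strictly increasing, tends to $\pm1$ at $\pm\infty$, and satisfies $|\psi(s)|\le|s|$. By Property~\ref{pro:target}, the function $\Delta=\psi\circ E$, extended continuously to $[0,1]$, comes from an admissible pair. Its zero is $\la^*=1/2$, so the bound in Theorem~\ref{thm:liveness} equals $2$. Moreover, $\eta^*=\inf_{\la\ne1/2}E(\la)/\Delta(\la)=1=\eta$. Near $1/2$ we have $\Delta=E$, and hence $h(\la)=1/(4\la)$. Every $\la\ne1/2$ sufficiently close to $1/2$ therefore has least period two.
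\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dense}]
Let $U$ be the set of admissible pairs for which $H^3(a)<a<H(a)<H^2(a)$ for some $a$. These pairs are chaotic by Theorem~\ref{thm:ly}. The set $U$ is open, because $H$ depends continuously on $(F,G)$ in the uniform norm, and hence so does each $H^k(a)$.

To prove density, fix an admissible pair and a small $\delta>0$ with $I=(\la^*-\delta,\la^*+\delta)\subset(0,1)$. Put
\[
(x_0,x_1,x_2,x_3)=(\la^*,\ \la^*+2\eps,\ \la^*+3\eps,\ \la^*-\eps),\qquad
d_i=\frac{x_{i+1}-x_i}{\eta x_i(1-x_i)}\quad(i=0,1,2).
\]
As $\eps\downarrow0$, the vector $(d_0,d_1,d_2)/\eps$ tends to a positive multiple of $(2,1,-4)$. For small $\eps$, the points $y_i=\Delta^{-1}(d_i)$ are therefore defined and satisfy $y_0<y_1<y_2$, and all the $x_i$ and $y_i$ lie in $I$.

Choose an increasing $C^1$ bijection $\varphi$ of $[0,1]$ that is the identity outside $I$ and satisfies $\varphi(x_i)=y_i$ for $i=0,1,2$. To construct it, on each of the four intervals into which $x_0,x_1,x_2$ divide $I$, take $\varphi'$ positive and continuous, equal to $1$ at both ends, and with the required integral. The pair $(F\circ\varphi,G\circ\varphi)$ is admissible and has target function $\Delta\circ\varphi$. Its update map sends $x_0\mapsto x_1\mapsto x_2\mapsto x_3$, so the pair belongs to $U$. Since $|\varphi(\la)-\la|\le2\delta$ and $F,G$ are uniformly continuous, it tends to $(F,G)$ as $\delta\to0$.
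\end{proof}

\end{document}
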